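\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eqdef}{\stackrel{{\rm def}}{=}}
\newcommand{\avein}{\frac{1}{n}\sum_{i=1}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Newton and Cubic Newton Methods Have\\ No Worst-Case Big-Data Speedup at Any Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a global lower bound for the stochastic Newton (SN) and stochastic cubic Newton (SCN) methods of Kovalev, Mishchenko and Richt\'arik, whose local rates do not depend on conditioning. For every large $\kappa$ we construct one function, with condition number at most $\kappa$ and in dimension $\cO(\log\kappa)$, on which both methods need $\tilde\Omega(\kappa)$ passes over the data to halve the initial gap. This holds for every number of components $n\ge\operatorname{polylog}\kappa$, every batch size up to $n/2$, and every cubic parameter $M\ge0$, even one tuned on the instance. In terms of the strong convexity constant $\mu$, the Lipschitz constant $H$ of the Hessian and the initial gap $\Delta$, the bound is $\tilde\Omega((H^2\Delta/\mu^3)^{1/4})$ passes, and $M=2H$ matches it up to logarithmic factors. In contrast, MISO, the first-order counterpart of these methods, solves the same problem in logarithmically many passes once $n\ge\kappa$.
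\end{abstract}

\section{Introduction}

Many algorithms for empirical risk minimization keep one model of each loss, refresh a few models per iteration, and move to the minimizer of their average. They address the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^d}\Bigl[f(x)\eqdef\avein f_i(x)\Bigr]
\end{equation}
when $n$ is large. Linear models with a quadratic penalty give MISO and Finito~\cite{mairal,finito}. Second-order Taylor models give the cyclic method of~\cite{nim} and, with random sampling, the method SN of Kovalev, Mishchenko and Richt\'arik~\cite{kmr}. Adding a cubic penalty with coefficient $M$ gives their method SCN. Near the solution, both SN and SCN contract by a constant factor per pass over the data, whatever the condition number $\kappa$~\cite[Theorems 1 and 2]{kmr}.

How much of this survives globally? The first-order case gives reason for optimism. With a penalty large enough to make its models upper bounds, MISO has the $\tilde\cO(n\kappa)$ guarantee of gradient descent~\cite{mairal}. With a penalty up to $n$ times smaller, it needs only $\tilde\cO(n+\kappa)$ gradients~\cite{qian}. The experiments in~\cite{kmr} found that SCN likewise tolerates a much smaller $M$ than full-batch cubic Newton~\cite{np} and typically works best near the smallest stable value, and the authors drew the parallel with MISO. One might therefore hope that a well-tuned SCN, or SN itself, needs only a few passes once $n$ is large.

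Later work does not decide this. Lupu and Necoara~\cite{lupu} extend SCN to higher orders and to nonconvex problems, but their models must be upper bounds. Oracle lower bounds are known in terms of $\kappa$ for a restricted class of algorithms~\cite{as}. In terms of $Q=H\|x^0-x^\star\|^3/\epsilon$, where $H$ is the Lipschitz constant of the Hessians and $\epsilon$ is the accuracy, they are $\Omega(n+n^{6/7}Q^{2/7})$ under average smoothness~\cite{tk} and $\Omega(n+n^{5/7}Q^{2/7})$ under individual smoothness and convexity~\cite{zhang}. Other algorithms nearly attain the last two bounds. For large $n$, all of these results force only about one pass, so they leave the hoped-for speedup open.

{\em We show that the speedup does not exist in the worst case, for any choice of $M$.} One fixed function keeps both methods at the pace of full-batch gradient descent, however large $n$ is. For small $M$ the cause is neither noise nor divergence. The iterates follow a curved valley in a stable way, and the stale models hold them on its outer wall, where the Hessian is large in the direction of travel.

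Slow or nonconvergent examples are known for deterministic Newton-type methods~\cite{cgt,masc,bp}. Here the trajectory is random, and the same function has to work for all $M$ and for arbitrarily small steps, so we cannot prescribe the derivatives along one sequence of points. Our construction combines two classical objects: Rosenbrock's valley~\cite{rosen}, and the helices with many frequencies and dyadic scales used in metric embeddings~\cite{vns,assouad}.

\subsection{Definitions and notation}

We write $x^\star$ for the minimizer of $f$ and $f^\star=f(x^\star)$. Norms are Euclidean or spectral, and $\|v\|_\Lambda^2\eqdef\ip{\Lambda v}{v}$. A function $\phi$ is $\mu$-strongly convex if $\nabla^2\phi\succeq\mu I$, and it has $H$-Lipschitz Hessian if $\|\nabla^2\phi(x)-\nabla^2\phi(y)\|\le H\|x-y\|$ for all $x,y$. Given a starting point $x^0$, let
\[
\Delta\eqdef f(x^0)-f^\star,\qquad \Gamma\eqdef\frac{H^2\Delta}{\mu^3}.
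\]
The local theorem for SCN in~\cite{kmr} concerns $\Gamma=\cO(1)$. Tildes hide logarithmic factors.

Both methods store points $w_1^k,\dots,w_n^k$. Let $\phi_i^k$ be the second-order Taylor polynomial of $f_i$ at $w_i^k$, and set
\[
\Psi^k(x)\eqdef\avein\Bigl[\phi_i^k(x)+\frac M6\|x-w_i^k\|^3\Bigr].
\]
Algorithm~\ref{alg} states the methods with a common starting point. We put $p\eqdef\tau/n$, so $k$ iterations make $pk$ passes. The symbol $\E_k$ denotes expectation given $S^0,\dots,S^{k-1}$. These sets determine $x^{k+1}$ and all $w_i^k$.

\begin{algorithm}[t]
\caption{SN ($M=0$) and SCN ($M>0$) of~\cite{kmr}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x^0\in\R^d$, batch size $\tau$, parameter $M\ge0$; set $w_i^0=x^0$ for all $i$
\For{$k=0,1,2,\dots$}
\State $x^{k+1}=\arg\min_x\Psi^k(x)$
\State Draw a uniformly random $\tau$-element set $S^k\subseteq\{1,\dots,n\}$
\State Set $w_i^{k+1}=x^{k+1}$ for $i\in S^k$, and $w_i^{k+1}=w_i^k$ otherwise
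\EndFor
\end{algorithmic}
\end{algorithm}

\section{Lower bound for the stochastic Newton method}

We first explain the mechanism informally in the plane. Let every $f_i$ equal $-3z+\frac12\max\{q,0\}^2$, where $q=z^2/2-y$. This is a convex function of $(z,y)$. Suppose that the stored points have coordinates $(z_i,q_i)$ with $q_i>0$, and write $\delta_i=z-z_i$. The $i$-th Taylor polynomial is $-3z+\frac12(q-\delta_i^2/2)^2+\frac12q_i\delta_i^2$, so the next iterate of SN solves
\begin{equation}\label{eq:planar}
\avein\Bigl(q-\frac{\delta_i^2}2\Bigr)=0,\qquad \avein\Bigl(\frac{\delta_i^2}2+q_i-q\Bigr)\delta_i=3 .
\end{equation}
By the first equation, motion keeps the iterate off the valley floor $q=0$. By the second, the curvature $q_i$ recorded there limits further motion. For small $p$ and large $n$, the ages of the stored points, measured in passes, are nearly exponential with mean one. That distribution has second and third moments $2$ and $6$, so motion at unit speed with $q=q_i=1$ solves~\eqref{eq:planar}. Thus SN crosses a valley of length $R$ in about $R$ passes.

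The smoothness constants of a parabolic valley grow polynomially with its length. To obtain a sharp bound we wind the valley along a helix, which keeps them polylogarithmic.

\subsection{The hard function}\label{sec:hard}

Fix a large integer $J$ and let $R\eqdef2^J$ and $\omega\eqdef J^{-3}$. Points are $x=(z,u)\in\R\times\mathbb C^J$, regarded as a real Euclidean space of dimension $d=2J+1$. Define
\[
\Lambda\eqdef\operatorname{diag}(2^{-1},\dots,2^{-J}),\qquad
U_\ell(t)\eqdef\frac{2^\ell}{\omega}\exp(\mathrm i\,\omega2^{-\ell}t),\quad \ell=1,\dots,J,
\]
\[
q(u)\eqdef\tfrac12\|u\|_\Lambda^2-\tfrac12\|U(0)\|_\Lambda^2,\qquad \eta(x)\eqdef u-U(z),
\]
and
\begin{equation}\label{eq:F}
F(x)\eqdef-3z+\frac12q(u)^2+\frac{J^2}2\|\eta(x)\|^2 .
\end{equation}
The helix $U$ lies on the ellipsoid $q=0$, which replaces the parabola. The last term confines the iterates to a neighborhood of the helix, but it is not convex. The helix has one frequency for every dyadic distance, and this lets the second term compensate at all scales. As a result, $F$ has a convex extension from a tube just outside the ellipsoid. The hard function $f$ is a smoothed version of this extension plus a small quadratic (Lemma~\ref{lem:function}).

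\subsection{Global convergence analysis}

\begin{theorem}\label{thm:sn}
There is an absolute constant $C$ with the following property. For all $\mu,H>0$ and $\kappa\ge C$ there are a dimension $d\le2\log_2\kappa+1$, a function $f\in C^\infty(\R^d)$ with $H$-Lipschitz Hessian, and a point $x^0$ such that
\[
\mu I\preceq\nabla^2f\preceq\kappa\mu I,\qquad \Gamma=\kappa^4,
\]
and the following holds. Let $n\ge\log^C\kappa$, $\tau\le n/2$ and $f_1=\dots=f_n=f$. With probability at least $1-C/\log\kappa$, the iterates of SN satisfy
\begin{equation}\label{eq:main}
f(x^k)-f^\star>\frac\Delta2\qquad\text{for all }k\le\frac n\tau\cdot\frac{\kappa}{\log^C\kappa}.
\end{equation}
\end{theorem}

The function does not depend on $n$ or $\tau$. Points of the ball $\|x-x^\star\|\le\mu/H$, where the local rate of~\cite{kmr} applies, have gap at most $\kappa\mu^3/(2H^2)<\Delta/2$. Hence SN spends $\tilde\Omega(n\kappa)$ Hessian evaluations before it enters that ball. MISO~\cite{qian} and SAGA~\cite{saga} need only $\tilde\cO(n+\kappa)$ gradients on every problem with these constants. For $n=\lceil\kappa\rceil$, the comparison is $\tilde\Omega(n^2)$ against $\tilde\cO(n)$.

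\section{Lower bound with cubic regularization}

\subsection{Tuning does not help}

A small cubic penalty only perturbs the motion described above. A larger one limits the speed by itself. For our function these two ranges of $M$ leave no gap.

\begin{theorem}\label{thm:scn}
The constant $C$, the function $f$ and the point $x^0$ in Theorem~\ref{thm:sn} can be chosen so that its conclusion holds for Algorithm~\ref{alg} with every fixed $M\ge0$.
\end{theorem}

In particular, $M$ may be selected with full knowledge of $f$, $x^0$, $n$ and $\tau$. Since $\|x^0-x^\star\|^2\le2\Delta/\mu$, the instance has $Q=\cO(\kappa^2)$ at accuracy $\epsilon=\Delta/2$. So SCN needs $\tilde\Omega(nQ^{1/2})$ evaluations, whereas $\tilde\cO(n+n^{5/7}Q^{2/7})$ are achievable~\cite{zhang}.

\subsection{A matching upper bound}

The next result shows that the exponent of $\Gamma$ is sharp. It combines the usual descent inequality for incremental majorization~\cite{mairal,lupu} with the argument of~\cite{np} for gradient-dominated functions.

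\begin{theorem}\label{thm:upper}
Suppose that $f$ is $\mu$-strongly convex, each $f_i$ has $H$-Lipschitz Hessian, and $M=2H$. For all $n$, $\tau$ and $\epsilon>0$, the first $k$ with $f(x^{k+1})-f^\star\le\epsilon$ has expectation at most
\[
\frac n\tau\Bigl(56\,\Gamma^{1/4}+28\log\Bigl(1+\frac\Delta\epsilon\Bigr)\Bigr).
\]
\end{theorem}

Thus, for large $\Gamma$, $n\ge\operatorname{polylog}\Gamma$ and $\tau\le n/2$, optimally tuned SCN needs $\tilde\Theta(\Gamma^{1/4})$ passes in the worst case to halve the gap. The same is true for reaching a gap of order $\mu^3/H^2$, which is the scale of the local theory. Full-batch cubic Newton ($\tau=n$) already achieves this number of passes.

The lower bounds are asymptotic, and their constants are very large. They concern uniform sampling and a parameter $M$ that stays fixed during the run. We make no claim about cyclic orders or adaptive schedules.

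\appendix
\part*{Supplementary Material}

Constants in $\cO(\cdot)$ are absolute unless stated otherwise. In particular, they do not depend on $J,n,\tau,M$ or $k$. For a vector, $\cO(\cdot)$ bounds its Euclidean norm. We always assume that $J$ exceeds a suitable absolute constant.

\section{Proofs for the hard function}

\subsection{Two lemmas}

The definitions in Section~\ref{sec:hard} give, at every $t$,
\begin{equation}\label{eq:helix}
\begin{gathered}
\|U'\|=\sqrt J,\qquad \|U'\|_\Lambda^2=1-2^{-J},\qquad \|U''\|,\|U'''\|\le\omega,\qquad \|\Lambda U\|=\sqrt J/\omega,\\
\ip{\Lambda U}{U'}=0,\qquad q(U(t)+v)=\ip{\Lambda U(t)}{v}+\tfrac12\|v\|_\Lambda^2 .
\end{gathered}
\end{equation}
We use an open tube and a smaller closed one:
\begin{align*}
\cT&\eqdef\{x:\ |z|<R,\ \|\eta(x)\|<1,\ 10^{-6}<q(u)<200\},\\
\cT_0&\eqdef\{x:\ |z|\le R/2,\ \|\eta(x)\|\le1/J,\ 2\cdot10^{-6}\le q(u)\le170\}.
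\end{align*}
For each $|z|\le R/2$ there is a point of $\cT_0$ with $q(u)=3$. Indeed, by~\eqref{eq:helix} and continuity we can take $u=U(z)+\lambda\Lambda U(z)/\|\Lambda U(z)\|^2$ for some $\lambda\in(0,3]$. Let $x^0$ be such a point with $z=0$.

\begin{lemma}\label{lem:tangent}
For all $x,\tilde x\in\cT$ we have $F(\tilde x)\ge F(x)+\ip{\nabla F(x)}{\tilde x-x}$.
\end{lemma}

\begin{proof}
Mark the quantities at $\tilde x$ with a tilde. Put $t=\tilde z-z$, $e=U(\tilde z)-U(z)-tU'(z)$ and $\theta=\min\{t^2,|t|/\omega\}$. The difference of the two sides equals
\begin{equation}\label{eq:bregman}
\frac12(\tilde q-q)^2+\frac q2\|\tilde u-u\|_\Lambda^2+\frac{J^2}2\|\tilde\eta-\eta\|^2-J^2\ip{\eta}{e}.
\end{equation}
By~\eqref{eq:helix}, $\|e\|\le\min\{\omega t^2/2,\,2\sqrt J|t|\}\le2\sqrt J\omega\theta$. So the last term is at most $2\theta/\sqrt J$ in absolute value.

Let $\ell\in\{1,\dots,J\}$ be the smallest index with $\omega2^{-\ell}|t|\le1$. It exists because $|t|<2^{J+1}$. Then $|U_\ell(\tilde z)-U_\ell(z)|^2\ge t^2/2$, and either $\ell=1$ or $2^{-\ell}>1/(2\omega|t|)$. In both cases $\|U(\tilde z)-U(z)\|_\Lambda^2\ge\theta/4$. Since $\Lambda\preceq I$, it follows that $\|\tilde u-u\|_\Lambda^2\ge\theta/8-\|\tilde\eta-\eta\|^2$. Hence~\eqref{eq:bregman} is at least
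\[
\Bigl(\frac{10^{-6}}{16}-\frac2{\sqrt J}\Bigr)\theta+\frac{J^2-200}2\|\tilde\eta-\eta\|^2\ge0. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:function}
Let $\mu_0=J^{-4}/R$. There are $f\in C^\infty(\R^d)$ and $L_0,H_0\le J^{\cO(1)}$ such that:
\begin{enumerate}
\item[(i)] $\mu_0I\preceq\nabla^2f\preceq L_0I$, and $f$ has $H_0$-Lipschitz Hessian;
\item[(ii)] $\|\nabla f-\nabla F\|\le2\omega$ and $\|\nabla^2f-\nabla^2F\|\le2\omega$ on $\cT_0$;
\item[(iii)] $R\le\Delta\le J^{20}R$, and $f(x)\ge f(x^0)-J^8\|x-x^0\|$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\cT$ we have $\|\nabla q\|=\|\Lambda u\|\le J^{7/2}+1$. Together with~\eqref{eq:helix}, this shows that the first three derivatives of $F$ have norm $\cO(J^7)$ on $\cT$, hence at most $J^8$. The function
\[
E(x)\eqdef\sup_{y\in\cT}\{F(y)+\ip{\nabla F(y)}{x-y}\}
\]
is convex and $J^8$-Lipschitz, and it equals $F$ on $\cT$ by Lemma~\ref{lem:tangent}.

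Fix a smooth probability density $\chi$ supported in $[-1,1]$ and put $\sigma=J^{-12}$. Let $\bar E$ be the convolution of $E$ with $\prod_{l=1}^d\sigma^{-1}\chi(x_l/\sigma)$. Then $\bar E$ is smooth, convex and $J^8$-Lipschitz, and each of its partial derivatives of order two or three is $\cO(J^8\sigma^{-2})$. As $d=2J+1$, claim (i) holds for
\[
f(x)\eqdef\bar E(x)+\frac{\mu_0}2\|x-x^0\|^2 .
\]

The kernel is supported in a ball of radius $J^{-11}$, and the closed ball of this radius around any point of $\cT_0$ lies in $\cT$. So on $\cT_0$ the value, gradient and Hessian of $\bar E$ are within $J^8J^{-11}=\omega$ of those of $F$. Also $\|x-x^0\|\le\sqrt JR$ on $\cT_0$. There the quadratic term has gradient and Hessian of norm at most $\omega$, and value at most $\omega R/2$. This proves (ii).

We have $f(x^0)\ge0$, while at a point of $\cT_0$ with $z=R/2$ and $q=3$ we have $f\le-\frac32R+5+\omega+\frac12\omega R\le-R$. Thus $\Delta\ge R$. Finally, $\|\nabla f(x^0)\|\le J^8$. This gives $\Delta\le J^{16}/(2\mu_0)\le J^{20}R$ and, by convexity, the last inequality in (iii).
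\end{proof}

\section{Proofs of the lower bounds}

In this section every $f_i$ is the function $f$ of Lemma~\ref{lem:function}, except in Lemma~\ref{lem:descent}, which is general.

\subsection{Four lemmas for small regularization}

The first lemma says that an approximate solution of the planar equations~\eqref{eq:planar} predicts the next iterate.

\begin{lemma}\label{lem:step}
Let $0\le M\le\omega$, and suppose that $w_i^k=(z_i,u_i)\in\cT_0$ for all $i$. Let $\hat z\in\R$ and $\hat q\in[0,170]$, and write $q_i=q(u_i)$ and $\delta_i=\hat z-z_i$. Assume that
\begin{equation}\label{eq:residual}
\avein\delta_i^6\le B,\qquad
\Bigl|\avein\Bigl(\hat q-\frac{\delta_i^2}2\Bigr)\Bigr|\le\frac1J,\qquad
\Bigl|\avein\Bigl(\frac{\delta_i^2}2+q_i-\hat q\Bigr)\delta_i-3\Bigr|\le\frac1J .
\end{equation}
Then $x^{k+1}=(z,u)$ satisfies
\[
|z-\hat z|+|q(u)-\hat q|=\cO(1/J),\qquad \|\eta(x^{k+1})\|=\cO(1/J^2).
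\]
The constants, and the required size of $J$, depend only on $B$.
\end{lemma}

\begin{proof}
Let $V=U'(\hat z)$, $N=\Lambda U(\hat z)$, $\hat u=U(\hat z)+\hat qN/\|N\|^2$ and $\hat x=(\hat z,\hat u)$. By~\eqref{eq:helix}, $\hat u=U(\hat z)+\cO(\omega)$ and $q(\hat u)=\hat q+\cO(\omega^2)$. Write an arbitrary direction as $h=(\alpha,v)$ with $v=\alpha V+\xi$, put $\beta=\ip N\xi=\ip Nv$, and define a norm by
\[
\|h\|_\circ^2\eqdef\alpha^2+\beta^2+J^2\|\xi\|^2 .
\]
We show that, with respect to this norm, $\Psi^k$ is strongly convex and has a small derivative at $\hat x$.

Fix $h$ with $\|h\|_\circ=1$. Then $\|\xi\|\le1/J$, so $\|\Lambda v\|\le2$, $\ip{\Lambda V}{v}=\alpha+\cO(1/J)$ and $\|v\|_\Lambda^2=\alpha^2+\cO(1/J)$. Put $D_i=1+|\delta_i|$, $e_i=\hat u-u_i$ and $\eta_i=\eta(w_i^k)$. Since $\|U''\|\le\omega$ and $\|\eta_i\|\le1/J$, both $e_i$ and $U(\hat z)-u_i$ equal $\delta_iV+\cO(D_i^2/J)$. Therefore
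\begin{gather*}
\ip{\Lambda u_i}{v}=\beta-\alpha\delta_i+\cO(D_i^2/J),\qquad
\ip{\Lambda e_i}{v}=\alpha\delta_i+\cO(D_i^2/J),\\
\|e_i\|_\Lambda^2=\delta_i^2+\cO(D_i^4/J).
\end{gather*}
The bound on $U''$ also gives
\[
v_i\eqdef v-\alpha U'(z_i)=\xi+\cO(\omega D_i),\qquad
y_i\eqdef\hat u-U(z_i)-\delta_iU'(z_i)=\cO(\omega D_i^2).
\]

Consider the Taylor polynomial of $F$ at $w_i^k$. We differentiate~\eqref{eq:F} and use $q_i+\ip{\Lambda u_i}{e_i}=q(\hat u)-\frac12\|e_i\|_\Lambda^2$ and $J^2\omega=1/J$. The derivative of the polynomial at $\hat x$ along $h$ is
\begin{align*}
&-3\alpha+\bigl(q(\hat u)-\tfrac12\|e_i\|_\Lambda^2\bigr)\ip{\Lambda u_i}{v}+q_i\ip{\Lambda e_i}{v}+J^2\ip{y_i}{v_i}-J^2\alpha\delta_i\ip{\eta_i}{U''(z_i)}\\
&\qquad=\beta\Bigl(\hat q-\frac{\delta_i^2}2\Bigr)+\alpha\Bigl[\Bigl(\frac{\delta_i^2}2+q_i-\hat q\Bigr)\delta_i-3\Bigr]+\cO(D_i^6/J).
\end{align*}
Its second derivative along $h$ is
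\begin{align*}
&\ip{\Lambda u_i}{v}^2+q_i\|v\|_\Lambda^2+J^2\|v_i\|^2-J^2\alpha^2\ip{\eta_i}{U''(z_i)}\\
&\qquad=(\beta-\alpha\delta_i)^2+q_i\alpha^2+J^2\|\xi\|^2+\cO(D_i^4/J).
\end{align*}

We have $\|h\|=\cO(\sqrt J)$ and $\|\hat x-w_i^k\|=\cO(\sqrt JD_i)$. By Lemma~\ref{lem:function}(ii), replacing $F$ with $f$ changes each derivative by $\cO(\omega JD_i)$. The cubic term is convex and adds $\cO(\omega J^{3/2}D_i^2)$ to the first derivative. All of these fit within the stated errors.

Now average over $i$. By~\eqref{eq:residual}, $\ip{\nabla\Psi^k(\hat x)}{h}=\cO(1/J)$. Moreover, $q_i\ge2\cdot10^{-6}$ and
\[
\beta^2\le\frac2n\sum_{i=1}^n(\beta-\alpha\delta_i)^2+2B^{1/3}\alpha^2 .
\]
So the averaged second derivative is bounded below by a positive constant that depends only on $B$. Hence $\Psi^k$ is strongly convex in $\|\cdot\|_\circ$ with that constant, and $\|x^{k+1}-\hat x\|_\circ=\cO(1/J)$.

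This means that $x^{k+1}-\hat x=(\alpha,\alpha V+\xi)$ with $\alpha=\cO(1/J)$, $\ip N\xi=\cO(1/J)$ and $\xi=\cO(1/J^2)$. By~\eqref{eq:helix}, $\eta(x^{k+1})=\xi+\cO(\omega)$ and $q(u)=\hat q+\ip N\xi+\cO(1/J^2)$.
\end{proof}

Next we solve~\eqref{eq:planar} with the stored points replaced by geometrically weighted past iterates. For a real sequence $(Y^j)_{j\ge0}$ define
\[
[Y]_0\eqdef Y^0,\qquad [Y]_{k+1}\eqdef(1-p)[Y]_k+pY^{k+1}.
\]
Thus $[Y]_k$ is a weighted average of $Y^0,\dots,Y^k$. For $0\le l\le k$, the indices $j\le k-l$ have total weight $(1-p)^l$. Write $x^j=(z^j,u^j)$ and $q^j=q(u^j)$, so that $z^0=0$ and $q^0=3$. Inside $[\,\cdot\,]_k$, the letters $z$ and $q$ stand for these sequences. Let
\begin{gather*}
c_k=[z]_k,\qquad s_k=[(z-c_k)^2]_k,\qquad b_k=[q]_k,\qquad a_k=s_k+b_k,\\
P_k=3+\bigl[\tfrac12(z-c_k)^3+(z-c_k)q\bigr]_k,\qquad m_k=\frac{P_k}{a_k},\qquad
\hat z_k=c_k+m_k,\qquad \hat q_k=\frac{m_k^2+s_k}2 .
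\end{gather*}
Expanding $\delta=\hat z_k-z=m_k-(z-c_k)$ shows that, whenever $a_k>0$,
\begin{equation}\label{eq:exact}
\Bigl[\hat q_k-\frac{\delta^2}2\Bigr]_k=0,\qquad
\Bigl[\Bigl(\frac{\delta^2}2+q-\hat q_k\Bigr)\delta\Bigr]_k=m_ka_k-(P_k-3)=3 .
\end{equation}

\begin{lemma}\label{lem:invariant}
There is an absolute constant $\varepsilon_0\in(0,10^{-6}]$ such that the following holds for all $p\le1/2$. If
\begin{equation}\label{eq:track}
|z^{j+1}-\hat z_j|+|q^{j+1}-\hat q_j|\le\varepsilon_0
\end{equation}
for all $j<k$, then $a_k\ge1/4$ and $4\cdot10^{-6}\le\hat q_k\le169.5$. Moreover, for $0\le j\le l\le k$,
\begin{equation}\label{eq:speed}
|z^l-z^j|\le14\bigl(1+p(l-j)\bigr),\qquad |\hat z_k-z^j|\le14\bigl(1+p(k-j)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that
\begin{equation}\label{eq:box}
P_k\ge1,\qquad a_k\ge\tfrac14,\qquad m_k\le13,\qquad 0\le s_k,b_k\le170 .
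\end{equation}
These inequalities imply $m_k\ge1/340$, and hence the bounds on $\hat q_k$. They hold for $k=0$, where $P_0=a_0=b_0=3$ and $s_0=0$.

Assume~\eqref{eq:box} and~\eqref{eq:track} at some index. Drop that index, and mark the next one with $+$. Put $r=1-p$ and $t=z^+-c$. By~\eqref{eq:track}, $|t-m|\le\varepsilon_0$, $0<t\le\sqrt{170}$ and $0<q^+\le170$. The mean moves to $c^+=c+pt$, so the old centered values shift by $-pt$ and the new one equals $rt$. This gives
\begin{gather*}
s^+=r(s+pt^2),\qquad b^+=rb+pq^+,\qquad a^+=r(a+pt^2)+pq^+,\\
P^+=3p+rP+prt\bigl[(\tfrac12-p)t^2-\tfrac32s+q^+-b\bigr].
\end{gather*}
In particular, $0\le s^+,b^+\le170$. When $t=m$ and $q^+=(m^2+s)/2$, the last bracket equals $rm^2-a$. Since $P=ma$ and all quantities are bounded,
\begin{equation}\label{eq:P}
P^+=3p+r^2m(a+pm^2)+\cO(p\varepsilon_0).
\end{equation}

We check the other three inequalities, with $\varepsilon_0$ small enough. First, \eqref{eq:P} gives
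\[
P^+\ge3p+r^2-\cO(p\varepsilon_0)\ge1+p-\cO(p\varepsilon_0)\ge1 .
\]
Second, if $a\ge1/2$ then $a^+\ge ra\ge1/4$. If $a<1/2$, then $m>2$ and $q^+>1$, so $a^+\ge ra+p\ge a\ge1/4$. Third, $a^+\ge r(a+pm^2)-\cO(p\varepsilon_0)$, so~\eqref{eq:P} gives $P^+\le3p+rma^++\cO(p\varepsilon_0)$. Dividing by $a^+\ge1/4$ yields
\[
m^+\le13r+12p+\cO(p\varepsilon_0)\le13 .
\]
This proves~\eqref{eq:box}.

Finally, each increment $c_{j+1}-c_j$ lies in $[0,14p]$, while $z^j-c_j$ and $\hat z_k-c_k$ lie in $[0,14]$. This gives~\eqref{eq:speed}.
\end{proof}

Let $j(i,k)$ be the largest $j\in\{1,\dots,k\}$ with $i\in S^{j-1}$, or $0$ if there is none. Then $w_i^k=x^{j(i,k)}$.

\begin{lemma}\label{lem:sampling}
Suppose that each $Y^j\in[-1,1]$ is determined by $S^0,\dots,S^{j-1}$. For all $k$ and $t>0$,
\[
\Pr\Bigl(\Bigl|\avein Y^{j(i,k)}-[Y]_k\Bigr|>t\Bigr)\le2e^{-nt^2/2}.
\]
\end{lemma}

\begin{proof}
Call the difference $Z_k$. Then $Z_0=0$ and $Z_{k+1}=(1-p)Z_k+\zeta_k$, where
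\[
\zeta_k=\frac pn\sum_{i=1}^nY^{j(i,k)}-\frac1n\sum_{i\in S^k}Y^{j(i,k)} .
\]
A sum $X$ of $\tau$ numbers drawn without replacement from a list in $[-1,1]$ satisfies $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\tau/2}$ for all real $\lambda$~\cite[Section 6]{hoeffding}. Hence $\E_ke^{\lambda\zeta_k}\le e^{\lambda^2p/(2n)}$. Iterating and using $\sum_{l\ge0}(1-p)^{2l}\le1/p$, we get $\E e^{\lambda Z_k}\le e^{\lambda^2/(2n)}$. Markov's inequality with $\lambda=\pm nt$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
Let $0\le M\le\omega$, $n\ge J^{14}$, $p\le1/2$ and $1\le T\le R/100$. With probability at least $1-2/R$, we have $\|x^k-x^0\|=\cO(\sqrt J\,T)$ for all $k\le T/p$.
\end{lemma}

\begin{proof}
Let $W=\lceil10J/p\rceil$ and $k^-=W\max\{\lfloor k/W\rfloor-1,0\}$. Then $p(k-k^-)\le20J+1$, and $k-k^-\ge W$ whenever $k^->0$. We use two events.

The first event is that, for each $k\le T/p$, at most $nR^{-7}$ indices $i$ have $j(i,k)<k^-$. Such an index exists only if $k^->0$, and it is missed by all of $S^{k^-},\dots,S^{k^-+W-1}$. A given index is missed with probability $(1-p)^W\le R^{-10}$, and $k^-$ takes at most $R$ positive values. By Markov's inequality, the event fails with probability at most $R^{-2}$.

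For the second event, fix $k\le T/p$, $\nu\in\{0,\dots,6\}$ and $\iota\in\{0,1\}$. Let $Y^j=0$ for $j<k^-$. For $j\ge k^-$, let $Y^j$ be the number
\[
\Bigl(\frac{z^j-z^{k^-}}{300J}\Bigr)^{\nu}\Bigl(\frac{q^j}{170}\Bigr)^{\iota}
\]
clipped to $[-1,1]$. The event is that the difference in Lemma~\ref{lem:sampling} at time $k$ is at most $J^{-6}$ for all these choices. It fails with probability at most $28nR\exp(-nJ^{-12}/2)$. This is at most $1/R$, because $nJ^{-12}\ge\max\{J^2,n^{1/7}\}$.

Assume that both events hold. We prove by induction that~\eqref{eq:track} holds and $x^{j+1}\in\cT_0$ for all $j\le T/p$. Suppose this is known for all $j<k$, where $k\le T/p$. By~\eqref{eq:speed}, both $|\hat z_k-z^{k^-}|$ and $|z^j-z^{k^-}|$ are at most $300J$ for $k^-\le j\le k$, so no clipping occurs. For $j<k^-$ we have $|\hat z_k-z^j|\le R$. These old indices have total weight at most $R^{-7}$, both among the stored points and in $[\,\cdot\,]_k$.

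Use the notation of Lemma~\ref{lem:step} with $(\hat z,\hat q)=(\hat z_k,\hat q_k)$. Expanding $(\hat z_k-z^j)^\nu$ in powers of $z^j-z^{k^-}$ gives
\[
\avein\delta_i^\nu q_i^\iota=\bigl[(\hat z_k-z)^\nu q^\iota\bigr]_k+\cO(J^{\nu-6}+R^{-1}).
\]
For $\nu\le3$ the error is $\cO(J^{-3})$, so~\eqref{eq:exact} implies the last two conditions in~\eqref{eq:residual}. The indices with $p(k-j)\ge t$ have weight at most $e^{-t}$ in $[\,\cdot\,]_k$, so~\eqref{eq:speed} gives $[(\hat z_k-z)^6]_k=\cO(1)$. Thus the first condition in~\eqref{eq:residual} holds with an absolute constant $B$.

For large $J$, Lemma~\ref{lem:step} now yields~\eqref{eq:track} for $j=k$, together with $\|\eta(x^{k+1})\|\le1/J$. By Lemma~\ref{lem:invariant}, $q^{k+1}\in[2\cdot10^{-6},170]$ and $|z^{k+1}|\le14(1+T)+1\le R/2$. Hence $x^{k+1}\in\cT_0$, and the induction is complete.

It follows that $\|x^k-x^0\|\le\sqrt{J+1}\,|z^k|+2/J=\cO(\sqrt J\,T)$ for all $k\le T/p$.
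\end{proof}

\subsection{Two lemmas for large regularization}

Define
\[
\Phi_k\eqdef\Psi^k(x^{k+1})-f^\star,\qquad
\gamma_k\eqdef\Psi^k(x^{k+1})-f(x^{k+1}),\qquad
\rho_k\eqdef\avein\|x^{k+1}-w_i^k\|^3 .
\]
The following inequality is standard~\cite{mairal,lupu}. It does not require the models to be upper bounds.

\begin{lemma}\label{lem:descent}
On any instance of~\eqref{eq:pb} where Algorithm~\ref{alg} is well defined, $\Phi_0\le\Delta$, $\gamma_k\le\Phi_k$ and $\E_k\Phi_{k+1}\le\Phi_k-p\gamma_k$.
\end{lemma}

\begin{proof}
The first two claims follow from $\Psi^0(x^0)=f(x^0)$ and $f(x^{k+1})\ge f^\star$. For the third, $\Phi_{k+1}\le\Psi^{k+1}(x^{k+1})-f^\star$. Each model is refreshed with probability $p$, and then its value at $x^{k+1}$ becomes $f_i(x^{k+1})$. Hence $\E_k\Psi^{k+1}(x^{k+1})=\Psi^k(x^{k+1})-p\gamma_k$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $M\ge\omega$ and $1\le T\le R$, and let $n$ and $\tau$ be arbitrary. With probability at least $1-2/J$, we have $\|x^k-x^0\|\le J^{\cO(1)}R^{1/3}T^{2/3}$ for all $k\le T/p$.
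\end{lemma}

\begin{proof}
Since $0\preceq\nabla^2f\preceq L_0I$, we have $\phi_i^k(x)\ge f(x)-\frac{L_0}2\|x-w_i^k\|^2$. For $t\ge0$ we have $\frac{L_0}2t^2\le\frac\omega{12}t^3+G$, where $G=3L_0^3/\omega^2\le J^{\cO(1)}$. Therefore $\gamma_k\ge\frac\omega{12}\rho_k-G$. By Lemma~\ref{lem:descent},
\[
X_k\eqdef\Phi_k+G(1+T-pk)+\frac{\omega p}{12}\sum_{j<k}\rho_j,\qquad 0\le k\le k_1\eqdef\lfloor T/p\rfloor,
\]
is a supermartingale, and $X_k\ge\frac\omega{12}\bigl(\rho_k+p\sum_{j<k}\rho_j\bigr)\ge0$. Put $\Theta=12X_0/\omega$. By Lemma~\ref{lem:function}(iii), $\Theta\le J^{\cO(1)}R$. We obtain $\E\sum_{k<k_1}p\rho_k\le\Theta$. By the maximal inequality for nonnegative supermartingales, also $\max_{k\le k_1}\rho_k\le J\Theta$ with probability at least $1-1/J$.

Let $\bar w^k=\avein w_i^k$. Then $\|x^{k+1}-\bar w^k\|\le\rho_k^{1/3}$ and $\E_k\|\bar w^{k+1}-\bar w^k\|\le p\rho_k^{1/3}$. H\"older's inequality gives
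\[
\E\sum_{k<k_1}\|\bar w^{k+1}-\bar w^k\|\le T^{2/3}\Theta^{1/3}.
\]
So this sum is at most $JT^{2/3}\Theta^{1/3}$ with probability at least $1-1/J$. Since $\bar w^0=x^0$, on both events $\|x^{k+1}-x^0\|\le(J\Theta)^{1/3}+JT^{2/3}\Theta^{1/3}$ for all $k\le k_1$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:sn} and~\ref{thm:scn}}

\begin{proof}
Let $n\ge J^{14}$, $p\le1/2$ and $T=RJ^{-A}$, where $A$ is a large absolute constant. Apply Lemma~\ref{lem:small} if $M\le\omega$, and Lemma~\ref{lem:large} otherwise. In both cases, with probability at least $1-2/J$, we have $\|x^k-x^0\|\le R/(4J^8)$ for all $k\le T/p$. By Lemma~\ref{lem:function}(iii), these iterates satisfy
\[
f(x^k)-f^\star\ge\Delta-R/4>\Delta/2 .
\]

It remains to set the parameters. By Lemma~\ref{lem:function}, there is an absolute constant $A'>0$ with $L_0/\mu_0\le RJ^{A'}$ and $H_0^2\Delta/\mu_0^3\le(RJ^{A'})^4$. Given a large $\kappa$, take the largest $J$ with $2^JJ^{A'}\le\kappa$. Then
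\[
\tfrac12\log_2\kappa\le J\le\log_2\kappa,\qquad T\ge\frac{\kappa}{2(J+1)^{A+A'}} .
\]
Any number above $H_0$ is also a Lipschitz constant of the Hessian, so we may increase $H_0$ until $H_0^2\Delta/\mu_0^3=\kappa^4$.

Finally, replace $f(x)$ by $\lambda f(x/\sigma)$ and $x^0$ by $\sigma x^0$, where $\lambda,\sigma>0$ solve $\lambda\mu_0/\sigma^2=\mu$ and $\lambda H_0/\sigma^3=H$. This preserves $\Gamma$ and the condition number. The iterates with parameter $M$ on the new function are $\sigma$ times the iterates with parameter $M\sigma^3/\lambda$ on the old one. Hence~\eqref{eq:main} holds for every $M\ge0$, with the stated probability, once $C$ is large enough. The case $M=0$ is Theorem~\ref{thm:sn}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By the same rescaling, assume that $\mu=H=1$, so that $M=2$ and $\Gamma=\Delta$. The Lipschitz condition gives~\cite[Lemma 1]{np}
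\[
|f_i(x)-\phi_i^k(x)|\le\tfrac16\|x-w_i^k\|^3,\qquad \|\nabla f_i(x)-\nabla\phi_i^k(x)\|\le\tfrac12\|x-w_i^k\|^2 .
\]
The first bound yields $\gamma_k\ge\rho_k/6\ge0$. The second, with $\nabla\Psi^k(x^{k+1})=0$, yields $\|\nabla f(x^{k+1})\|\le\frac32\rho_k^{2/3}$. By strong convexity,
\[
\Phi_k=\gamma_k+f(x^{k+1})-f^\star\le\gamma_k+\tfrac98(6\gamma_k)^{4/3}\le\gamma_k+13\gamma_k^{4/3}.
\]
Hence $\gamma_k\ge\frac1{14}\min\{\Phi_k,\Phi_k^{3/4}\}$.

The function $\psi(t)=56t^{1/4}+28\log(1+t/\epsilon)$ is nonnegative, increasing and concave on $[0,\infty)$. For $t>\epsilon$ it satisfies $\psi'(t)\ge14(t^{-3/4}+t^{-1})$. Whenever $\Phi_k>\epsilon$, Lemma~\ref{lem:descent} therefore gives
\[
\E_k\psi(\Phi_{k+1})\le\psi(\Phi_k)-p\gamma_k\psi'(\Phi_k)\le\psi(\Phi_k)-p .
\]
Let $k_\epsilon$ be the first $k$ with $\Phi_k\le\epsilon$. Summing up to $\min\{k_\epsilon,l\}$ and letting $l\to\infty$, we get $p\,\E k_\epsilon\le\psi(\Phi_0)\le\psi(\Delta)$. Since $f(x^{k+1})-f^\star\le\Phi_k$, the theorem follows.
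\end{proof}

\end{document}
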